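# The Price of Jacobian-Vector Products in Federated Multi-Level Compositional Optimization with a Nonsmooth Outer Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated compositional methods save bandwidth by exchanging Jacobian-vector products instead of Jacobian matrices. On smooth problems, both choices need $O(\epsilon^{-2})$ rounds. We show that this equivalence fails when the outer function is nonsmooth, and we determine what the shorter messages cost.

We study a public $1$-Lipschitz function applied to $K$ averaged, nonexpansive, $L$-smooth levels of width $d$. Local oracles are exact, the Jacobian heterogeneity is $\delta\le1$, and the initial gap is $\Delta$. After an initial forward pass, matrix messages find a point near an $\epsilon$-stationary point in $O(KL\Delta/\epsilon^2)$ rounds. Now suppose that $\epsilon\ll K\delta$ and $\epsilon^2\ll KL\Delta\le1$. For convex outer functions, the optimal number of further rounds with vector messages is $\Theta(K^2L\delta\Delta/\epsilon^3)$ in high dimension. The lower bound covers every randomized protocol with $o(d^2)$-bit messages and subexponentially many local oracle calls. For general Lipschitz outer functions, with stationarity measured by the descent slope, every protocol must send $\Omega(d^2)$ bits, however many rounds it uses.

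## 1. Introduction

We study the problem

$$
\min_{x\in\mathbb R^d}\ \Phi(x)=f\big(F^{(K)}\circ\cdots\circ F^{(1)}(x)\big),\qquad F^{(k)}=\frac1N\sum_{n=1}^NF_n^{(k)}. \tag{1}
$$

The smooth map $F_n^{(k)}$ belongs to worker $n$. The outer function $f$ is Lipschitz and known to every worker.

A linear $f$ gives the federated multi-level problem of Gao (2024). A nonsmooth $f$ also covers worst-group losses, risk measures and exact penalties for constraints. For example, the mean-deviation objective in Gao's experiments is a linear term plus a Euclidean norm.

Gao identifies the disagreement between local Jacobians as the main obstacle in this problem. Sharing the Jacobians removes the obstacle, but each has $d^2$ entries. His algorithm therefore shares only activations and Jacobian-vector products, and he reports $O(\epsilon^{-2})$ rounds for smooth stochastic problems. This leaves a basic question: **Can short messages always replace Jacobian matrices, and if not, how many additional rounds do they need?**

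A lower bound for one family of iterations would not settle this question. A worker can inspect its whole Jacobian and then send a sketch, a low-rank approximation or any other encoding. We therefore restrict only the length of a message, not its content.

The answer is governed by two quantities:

$$
R_0=\frac{KL\Delta}{\epsilon^2},\qquad \kappa=\frac{K\delta}{\epsilon}. \tag{2}
$$

The following table gives the number of rounds under the assumptions of Section 3.1. It omits the $K$ rounds of the initial forward pass. The lower bounds require $R_0$ to exceed an absolute constant, and the convex one also requires $KL\Delta\le1$.

| Outer function | Heterogeneity | Matrix messages | Messages of $o(d^2)$ bits |
|---|---|---|---|
| Lipschitz | $\kappa\le1/128$ | $O(R_0)$ | $O(R_0)$ |
| Convex and Lipschitz | $\kappa$ above a constant | $O(R_0)$ | $\Theta(\kappa R_0)$ |
| Lipschitz | $\kappa$ above a constant | $O(R_0)$ | No bound independent of $d$ |

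Our contributions are as follows.

- We prove that $\Omega(\kappa R_0)$ rounds are necessary for convex outer functions unless the communication is quadratic in $d$. Replacing matrices by vectors thus raises the exponent of $1/\epsilon$ from $2$ to $3$.
- We give a vector-message algorithm that matches this bound in depth, heterogeneity, smoothness, initial gap and accuracy. Its round count has no logarithmic factor.
- For general Lipschitz outer functions, we locate a threshold at $K\delta\asymp\epsilon$. Below it, no derivative needs to be communicated. Above it, $\Omega(d^2)$ bits are necessary.

## 2. Related Work

### 2.1. Compositional Optimization

For smooth stochastic compositions, Zhang & Xiao (2021) and Balasubramanian et al. (2022) obtain accuracy exponents that do not depend on the depth. See Jiang et al. (2026) for recent developments.

For a convex Lipschitz function of a smooth map, methods that linearize the inner map need $O(\epsilon^{-2})$ convex subproblems (Cartis et al., 2011). Drusvyatskiy & Paquette (2019) solve these subproblems with Jacobian-vector products and obtain $\tilde O(\epsilon^{-3})$ products in total. Theirs is the closest upper bound to ours. It scales with the norm of the Jacobian, whereas ours scales with the disagreement between workers.

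Kornowski & Shamir (2022) show that near-stationary points of general Lipschitz functions are hard to find from local oracles. We adapt their picture of a cone with a hidden descent channel. In our version the nonsmooth function is fully known, and the difficulty comes entirely from communication.

### 2.2. Federated Compositional Optimization and Communication Lower Bounds

Tarzanagh et al. (2022) communicate Jacobian matrices for two-level problems. Yang & Li (2024) treat smooth, strongly convex multi-level problems. Gao (2024) treats smooth nonconvex ones with vector messages. These works do not prove a separation between the two message types.

Arjevani & Shamir (2015) prove multi-round lower bounds for convex problems under a structural assumption on the iterates. They also prove a quadratic bit lower bound for one-round protocols. The nonconvex bounds of Patel et al. (2022) concern zero-respecting methods. Ghadiri et al. (2024) study the total bit complexity of convex problems.

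Our multi-round argument follows the pointer-chasing induction of Nisan & Wigderson (1993), with unit vectors as pointers and Wasserstein distance as the error measure. The hard objective uses the chain principle of Carmon et al. (2020). Lengthening a nonconvex chain by auxiliary linear chains appears in Li et al. (2021) and Liu et al. (2023).

## 3. Federated Compositional Optimization with Short Messages

### 3.1. Problem Setup

All levels are continuously differentiable maps from $\mathbb R^d$ to $\mathbb R^d$. Narrower levels are padded with zeros. Vector norms are Euclidean, and matrix norms are operator norms unless stated otherwise.

**Assumption 3.1.** Each averaged Jacobian $\nabla F^{(k)}$ has norm at most $1$ and is $L$-Lipschitz. The function $f$ is $1$-Lipschitz, and $\Phi(0)-\inf\Phi\le\Delta$.

**Assumption 3.2.** For some $\delta\in(0,1]$ and all $n,k,h$,

$$
\|\nabla F_n^{(k)}(h)-\nabla F^{(k)}(h)\|\le\delta,\qquad \|F_n^{(k)}(0)\|\le B_0.
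$$

The constant $B_0$ affects only the precision of messages, and it is zero in our hard instances. An individual worker's level may expand distances by up to $1+\delta$. We do not bound the heterogeneity of function values.

Write $\bar L=KL$. The *descent slope* of $\Phi$ at $x$ is

$$
|\nabla\Phi|(x)=\limsup_{x'\to x}\frac{(\Phi(x)-\Phi(x'))_+}{\|x-x'\|}.
$$

**Definition 3.3.** An *$\epsilon$-solution* is a point within distance $\epsilon/\bar L$ of a point whose descent slope is at most $\epsilon$.

For convex $f$, the objective is $\bar L$-weakly convex and its slope equals $\operatorname{dist}(0,\partial\Phi)$. Definition 3.3 is then the usual near-stationarity criterion (Drusvyatskiy & Paquette, 2019).

**Protocols.** Workers know $f$ and the problem parameters, and they share a random seed. An oracle call by worker $n$ returns the exact value and the full Jacobian of one map $F_n^{(k)}$ at one point. Calls may be adaptive, and all other computation is free.

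In each round, every worker posts a bit string of prescribed length on a public board. After the last round, a designated worker outputs a point. A protocol *solves* a class of problems if it outputs an $\epsilon$-solution with probability at least $2/3$ on every instance. This model includes a server that holds no data, since each worker can simulate it.

### 3.2. Heterogeneity Makes Short Messages Costly

**Theorem 3.4.** *There is an absolute constant $c>0$ with the following property. Let $N\ge2$ and $K\ge1$, and suppose that*

$$
\epsilon\le cK\delta,\qquad \epsilon^2\le cKL\Delta,\qquad KL\Delta\le1. \tag{3}
$$

*Put $R_*=\kappa R_0=K^2L\delta\Delta/\epsilon^3$. Consider a protocol that solves all instances of Assumptions 3.1–3.2 with convex $f$. If it posts at most $c\,d^2/R_*^6$ bits and makes at most $\exp(cd/R_*^3)$ oracle calls in total, where $d\ge R_*^3/c$, then it uses at least $cR_*$ rounds.*

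The outer function in the proof is a linear term plus the Euclidean norm of a linear map. Without convexity, additional rounds no longer compensate for a subquadratic total budget.

**Theorem 3.5.** *There is an absolute constant $c>0$ with the following property. Let $N\ge2$, $K\ge1$ and $d\ge1/c$. Suppose that $\epsilon\le c\min\{1,K\delta\}$ and $\epsilon^2\le cKL\Delta$. Every protocol that solves all instances of Assumptions 3.1–3.2 posts at least $cd^2$ bits. This holds with unlimited rounds and oracle calls, even if all $K$ inner levels are linear.*

The proofs are in Appendices A and B.

### 3.3. Our Algorithm

**Key Idea.** We treat the activations as independent variables, so that one round serves all levels. Worker 1, the *leader*, handles its own Jacobians exactly. Communication is needed only to correct for the difference between those Jacobians and the averaged ones.

For $w=(h_0,\dots,h_K)$ and $c=(c_1,\dots,c_K)$, define

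$$
g(w,c)=f(h_K)+2\sum_{k=1}^K\|h_k-c_k\|,\qquad c(w)=\big(F^{(k)}(h_{k-1})\big)_{k=1}^K,\qquad \Psi(w)=g(w,c(w)).
$$

Let $J=\nabla c(w)$, and let $J_1$ be the corresponding matrix formed from the leader's levels. Their block structure gives $\|J\|\le1$ and $\|J-J_1\|\le\delta$.

**Algorithm.** Set

$$
\eta=\frac{\epsilon^2}{8192\,\bar L},\qquad \tau=\frac{\epsilon}{128K}.
$$

Given approximations $\hat c$ of $c(w)$ and $\hat J$ of $J$, let

$$
P(s)=g(w+s,\hat c+\hat Js)+2L\|s\|^2,\qquad P^*=\min_sP(s). \tag{4}
$$

We call a step $\bar s$ *admissible* if it lies in $\mathcal B=\{s:\|s\|\le4\sqrt K/L\}$ and

$$
P(\bar s)-P^*\le\tfrac12\big(P(0)-P^*\big)+\eta. \tag{5}
$$

> **Algorithm 1: Federated lifted prox-linear method**
>
> Workers round every posted level value to within $\eta/(4K)$.
>
> 1. Set $h_0=0$. For $k=1,\dots,K$, let $h_k$ be the average of the posted values $F_n^{(k)}(h_{k-1})$. Set $\hat c=(h_1,\dots,h_K)$.
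> 2. The leader obtains an admissible step $\bar s$. It posts a point $w^+$ within $\eta/(5\sqrt K)$ of $w+\bar s$.
> 3. Workers post their values at all levels of $w^+$. Let $\hat c^+$ be the average.
> 4. If $g(w^+,\hat c^+)>g(w,\hat c)-2\eta$, return the block $h_0$ of $w$. Otherwise set $(w,\hat c)\leftarrow(w^+,\hat c^+)$ and go to step 2.

Step 2 has three variants.

- **Matrix variant.** Workers post their Jacobians to accuracy $\tau$. The leader takes their average as $\hat J$ and minimizes $P$.
- **Local variant**, for $\delta\le\tau$. The leader takes $\hat J=J_1$ and minimizes $P$.
- **Vector variant**, for convex $f$. We take $\hat J=J$ and run Algorithm 2, which never forms $J$.

For the vector variant, put $E=J-J_1$ and $Y=\{(y_1,\dots,y_K):\|y_k\|\le2\text{ for all }k\}$. Let $\pi$ delete block $0$ of a vector. Then $P(s)=\max_{y\in Y}\mathcal L(s,y)$, where

$$
\mathcal L(s,y)=\underbrace{f(h_K+s_K)+2L\|s\|^2+\langle y,\hat c+J_1s-\pi(w+s)\rangle}_{\text{known to the leader}}+\langle y,Es\rangle.
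$$

The leader obtains $Es$ and $E^\top y$ in two rounds: it posts $(s,y)$, and the workers reply with their own products. In Algorithm 2, subscripts count iterations.

> **Algorithm 2: An admissible step from vector messages**
>
> Set $\beta=\delta^2/L$, $M=2+\lceil256\kappa\rceil$ and $A_t=t(t+1)/2$.
>
> Start from $U_0(s)=2L\|s\|^2$, $V_0(y)=-\frac\beta2\|y\|^2$ and $(\tilde s_0,\tilde y_0)=(0,0)$. For $t=1,\dots,M$:
>
> 1. Obtain $E\tilde s_{t-1}$ and $E^\top\tilde y_{t-1}$. They determine
> $$\mathcal L^t(s,y)=\mathcal L(s,y)-\langle y-\tilde y_{t-1},E(s-\tilde s_{t-1})\rangle.$$
> 2. Let $(s_t,y_t)$ be the saddle point of $U_{t-1}(s)+V_{t-1}(y)+t\mathcal L^t(s,y)$ on $\mathcal B\times Y$.
> 3. Obtain $Es_t$ and $E^\top y_t$. Set $U_t=U_{t-1}+t\mathcal L(\cdot,y_t)$ and $V_t=V_{t-1}+t\mathcal L(s_t,\cdot)$.
> 4. Set $\tilde s_t=\arg\min_{\mathcal B}U_t$ and $\tilde y_t=\arg\max_YV_t$.
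>
> Return $\bar s=A_M^{-1}\sum_{t=1}^Mt\,s_t$.

**Discussions.** Exact penalties for multi-level compositions are used by Cui et al. (2020). Algorithm 2 combines dual extrapolation and increasing weights (Nesterov, 2005; 2007) with the use of one worker's data as a surrogate (Shamir et al., 2014; Beznosikov et al., 2021). In this combination, the number of inner rounds depends on $\|E\|$ and not on $\|J\|$.

For convex $f$, the leader solves only convex and convex-concave problems. For nonconvex $f$, it minimizes $P$ globally, and we claim no bound on its running time.

## 4. Convergence Analysis

### 4.1. Convergence Rate

Let $\Lambda=\log(2+K+B_0+\Delta+L+1/L+1/\epsilon)$.

**Theorem 4.1.** *Suppose Assumptions 3.1–3.2 hold, $0<\epsilon\le1$ and $\epsilon^2\le KL\Delta$. Algorithm 1 is deterministic and returns an $\epsilon$-solution in each of the following cases.*

1. *For any $1$-Lipschitz $f$, the matrix variant uses $K+O(R_0)$ rounds and $O(Kd^2\Lambda)$ bits per message.*
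2. *For any $1$-Lipschitz $f$ and $\kappa\le1/128$, the local variant uses $K+O(R_0)$ rounds and $O(Kd\Lambda)$ bits per message.*
3. *For convex $f$, the vector variant uses $K+O((1+\kappa)R_0)$ rounds and $O(Kd\Lambda)$ bits per message.*

*In every case, each worker makes $O(R_0)$ oracle calls per level.*

**Corollary 4.2.** *Fix $N\ge2$ and parameters satisfying (3). Allow $b(d)$ bits per message, where $b(d)=o(d^2)$ is at least the message length in Theorem 4.1(3). Allow $\exp(o(d))$ oracle calls. For all sufficiently large $d$, the optimal number $R$ of rounds for convex outer functions satisfies*

$$
c\,\frac{K^2L\delta\Delta}{\epsilon^3}\ \le\ R\ \le\ K+C\,\frac{K^2L\delta\Delta}{\epsilon^3},
$$

*where $c$ and $C$ are absolute constants.*

*Proof.* A protocol with at most $R_*$ rounds posts at most $NR_*b(d)=o(d^2)$ bits, so Theorem 3.4 applies. The upper bound is Theorem 4.1(3). ∎

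**Remark 4.3.** The factor $\Lambda$ does not depend on $d$. For fixed problem parameters, the transition therefore occurs at messages of order $d^2$. For messages of $d^{2-a}$ bits with $0<a<1$ and polynomially many oracle calls, the lower bound already holds in dimension $(NR_*)^{O(1/a)}$.

**Remark 4.4.** If $KL\Delta>1$, Theorem 3.4 can be applied with $\Delta$ replaced by $1/(KL)$. For small $\epsilon$, this gives $\Omega(K\delta/\epsilon^3)$ rounds. The exponent of $\epsilon$ remains tight, but we do not claim a matching dependence on all parameters in that range.

**Remark 4.5.** An exact oracle is a stochastic oracle with zero variance, so both lower bounds apply to stochastic problems. Theorem 4.1 is stated only for exact oracles.

### 4.2. Proof Sketch

For the upper bound, each continuing iteration decreases $\Psi$ by $\eta$. This gives $O(R_0)$ iterations. When the algorithm stops, $\Psi$ admits no substantial local decrease, and the exact penalty transfers this property to $\Phi$. Heterogeneity contributes an error of $O(K\delta^2/(LM^2))$ in Algorithm 2, so $M=O(1+\kappa)$ suffices.

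For Theorem 3.4, two teams hold alternate matrices in a long product of random rotations. A transcript of $o(d^2)$ bits says little about how a rotation acts on a nearly uniform vector. The teams can consequently advance through only one rotation per round. We build an objective with $\Omega(R_0)$ consecutive descents, each of which requires passing through $\Omega(\kappa)$ rotations.

The main geometric difficulty is that one Euclidean penalty must enforce the constraints of every descent. Spreading violations over many constraints could weaken the penalty and create spurious stationary points. Lemma A.2 prevents this by ensuring that movement toward feasibility never increases the smooth part.

## 5. Conclusion

With a nonsmooth outer function, the cost of avoiding Jacobian matrices is governed by $K\delta/\epsilon$. When this ratio is small, local Jacobians suffice. When it is large, convex outer functions require $\Theta(K^2L\delta\Delta/\epsilon^3)$ rounds of short messages in the regime of Corollary 4.2, apart from initialization. General Lipschitz outer functions require quadratic communication for descent stationarity.

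Two questions remain open here: whether the oracle budget can be removed from Theorem 3.4, and which sample complexity is compatible with the optimal round count.

## A. Proof of Theorem 3.4

Split the workers into two teams, Alice and Bob, each of size at least $N/3$. One player can simulate a whole team. The letter $C$ denotes absolute constants.

### A.1. Chasing a Vector through Random Rotations

Let $Q_1,\dots,Q_\ell$ be independent Haar matrices in $SO(p)$, with $p\ge3$. Alice holds those with odd indices, and Bob holds the others. Fix a unit vector $v_0$ and put $v_i=Q_iv_{i-1}$.

Consider a game with turns $i=0,1,\dots,\ell$. Alice speaks on odd turns and Bob on even turns. The speaker announces $v_i$ exactly and posts a string of prescribed length. The string may depend on the speaker's matrices and on the public history, which includes an independent random seed. The strings have total length at most $S$.

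**Lemma A.1.** *Fix $1\le j\le\ell$. Let $\mathcal Y$ consist of at most $q$ unit vectors, each computed by the speaker during some turn before turn $j$. These vectors need not be posted. Then*

$$
\mathbb E\max_{y\in\mathcal Y\cup\{0\}}\langle y,v_j\rangle\le C\left(\frac{j\sqrt S}{p}+\sqrt{\frac{\log(q+1)}p}\right).
$$

*Proof.* Let $W$ denote the $1$-Wasserstein distance, with Frobenius cost on matrices and Euclidean cost on vectors. Under Haar measure on $SO(p)$, every Frobenius-$1$-Lipschitz function is sub-Gaussian with variance proxy $C/p$ (Meckes, 2019, Chapter 5). By Bobkov & Götze (1999), this implies that every probability measure $\mu$ on $SO(p)$ satisfies

$$
W(\mu,\mathrm{Haar})\le C\sqrt{\mathrm{KL}(\mu\,\|\,\mathrm{Haar})/p}. \tag{6}
$$

*Conditional independence.* Let $\mathcal H_i$ be the history after turn $i$. Each turn reveals a function of one player's input and the previous history. By induction, the two inputs are independent given $\mathcal H_i$. Moreover, a turn does not change the conditional law of the silent player's input.

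Let $\mu_j$ be the law of $Q_j$ given $\mathcal H_{j-1}$. Its owner is silent on turn $j-1$. Thus $\mu_1$ is Haar, and for $j\ge2$ the measure $\mu_j$ is determined by $\mathcal H_{j-2}$.

The seed and $v_0,\dots,v_{j-1}$ are jointly independent of $Q_j$. The rest of $\mathcal H_{j-1}$ has at most $S$ bits. Hence

$$
\mathbb E\,\mathrm{KL}(\mu_j\,\|\,\mathrm{Haar})=I(Q_j;\mathcal H_{j-1})\le S\log2.
$$

By (6) and Jensen's inequality,

$$
\mathbb E\,W(\mu_j,\mathrm{Haar})\le C\sqrt{S/p}. \tag{7}
$$

*Propagation of the error.* Let $\sigma$ be the uniform measure on the sphere, and define

$$
D_j=\mathbb E\,W\big(\mathrm{Law}(v_j\mid\mathcal H_{j-1}),\sigma\big).
$$

We have $D_1=0$. For $j\ge2$ and a unit vector $v$, let $\psi(v)=W(\mu_jv,\sigma)$, where $\mu_jv$ is the law of $Qv$ for $Q\sim\mu_j$. Then $D_j=\mathbb E\psi(v_{j-1})$. The function $\psi$ is determined by $\mathcal H_{j-2}$, and it is $1$-Lipschitz because rotations are isometries.

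Take an optimal coupling $(Q,Q')$ of $\mu_j$ and Haar measure, and an independent $v\sim\sigma$. For each fixed $v$, the vector $Q'v$ is uniform. Therefore

$$
\int\psi\,d\sigma\le\mathbb E\|(Q-Q')v\|\le\frac{\mathbb E\|Q-Q'\|_F}{\sqrt p}=\frac{W(\mu_j,\mathrm{Haar})}{\sqrt p}.
$$

Conditioning on $\mathcal H_{j-2}$ and using (7) gives

$$
D_j\le D_{j-1}+\mathbb E\int\psi\,d\sigma\le D_{j-1}+C\sqrt S/p.
$$

Thus $D_j\le Cj\sqrt S/p$.

*The computed vectors.* Consider first the vectors of the player who does not own $Q_j$. Given $\mathcal H_{j-1}$, they are independent of $v_j$. For a fixed list, the function $v\mapsto\max(0,\max_y\langle y,v\rangle)$ is $1$-Lipschitz. Its mean under $\sigma$ is at most $\sqrt{2\log(q+1)/p}$. These vectors therefore contribute at most $D_j+\sqrt{2\log(q+1)/p}$.

The owner of $Q_j$ computed its vectors by turn $j-2$, and there are none if $j=1$. It can also compute $Q_j^\top y$, and $\langle y,v_j\rangle=\langle Q_j^\top y,v_{j-1}\rangle$. The preceding argument with index $j-1$ bounds their contribution. ∎

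### A.2. A Chain with an Exact Euclidean Penalty

Let $\ell=Tbm$ for positive integers $T,b,m$. For $1\le t\le T$ and $1\le j\le b$, define

$$
Q_{t,j,i}=Q_{((t-1)b+j-1)m+i},\qquad U_{t,j}=Q_{t,j,m}\cdots Q_{t,j,1},\qquad U_t=U_{t,b}\cdots U_{t,1}.
$$

Put $u_t=v_{tbm}$, so that $U_tu_{t-1}=u_t$.

The variable $z$ has blocks $z_{t,j}\in\mathbb R^p$ for $1\le t\le T$ and $0\le j\le b$. Write $x_t=z_{t,0}$ and $y_t=z_{t,b}$. Set $\zeta_{t,j}=z_{t,j}/\sqrt b$ for $j\in\{0,b\}$, and $\zeta_{t,j}=z_{t,j}$ otherwise. Define

$$
(Az)_{t,j}=\zeta_{t,j}-U_{t,j}\zeta_{t,j-1},\qquad 1\le j\le b.
$$

A point of $\ker A$ is determined by its freely chosen blocks $x_t$. It satisfies

$$
y_t=U_tx_t,\qquad \|z\|^2\le3\sum_t\|x_t\|^2. \tag{8}
$$

If instead all blocks $x_t$ vanish, then $\|\zeta_{t,j}\|^2\le j\sum_i\|(Az)_{t,i}\|^2$. Summing over $j$, with weight $b$ on the last block, gives

$$
\|z\|\le2b\|Az\|\qquad\text{whenever }x_1=\dots=x_T=0. \tag{9}
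$$

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $H(x)=\sqrt{1+\|x\|^2}$ and $g_0=1$. Define

$$
g_t=\chi(8\|x_t-u_{t-1}\|)\,\chi(4\|y_t-u_t\|),\qquad \omega_t=1+H(x_t)-H(x_t-u_{t-1})\in[0,2],
$$

$$
\phi(z)=\sum_{t=1}^T\big(H(x_t)-g_{t-1}\omega_t\big),\qquad \Theta(z)=\phi(z)+b\|Az\|.
$$

**Lemma A.2.** *There is an absolute constant $C_0\ge1$ such that the following hold.*

1. *$\Theta\ge0$, $\Theta(0)\le T$, $\|\nabla\phi\|\le C_0\sqrt T$ and $\|\nabla^2\phi\|\le C_0$.*
2. *If $|\nabla\Theta|(z)\le1/14$, then $\|y_T-u_T\|\le1/8$.*

*Proof.* The $t$-th summand of $\phi$ equals

$$
(1-g_{t-1})H(x_t)+g_{t-1}\big(H(x_t-u_{t-1})-1\big).
$$

It is nonnegative, and it is at most $1$ at $z=0$. Its first two derivatives are bounded by absolute constants. Each block occurs in at most two summands. This proves the first claim.

For the second claim, put $\omega_{T+1}=0$.

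*Suppose that $Az\ne0$.* Let $z^\circ\in\ker A$ have the same blocks $x_t$ as $z$, and put $e=z-z^\circ$. Since $\omega_{t+1}\ge0$ and $\chi'\le0$,

$$
\nabla_{y_t}\phi=\alpha_t(y_t-u_t)\qquad\text{for some }\alpha_t\ge0.
$$

Moreover, $\alpha_t\ne0$ only if $\|x_t-u_{t-1}\|\le1/4\le\|y_t-u_t\|$. In that case,

$$
\langle y_t-u_t,\ y_t-U_tx_t\rangle\ge\|y_t-u_t\|\big(\|y_t-u_t\|-\|x_t-u_{t-1}\|\big)\ge0.
$$

Hence $\langle\nabla\phi(z),e\rangle\ge0$. Since $Ae=Az$, inequality (9) gives

$$
\Theta'(z;-e)\le-b\|Az\|\le-\|e\|/2.
$$

The slope is therefore at least $1/2$.

*Suppose that $Az=0$.* On $\ker A$, we have $\|y_t-u_t\|=\|x_t-u_{t-1}\|$, so $g_t=\chi(8\|x_t-u_{t-1}\|)$. Assume that some index satisfies $\|x_t-u_{t-1}\|>1/8$, and take the first one. Then $g_{t-1}=1$. As a function of $x_t$, the restriction of $\Theta$ to $\ker A$ is a constant plus

$$
H(x_t-u_{t-1})-\omega_{t+1}\,\chi(8\|x_t-u_{t-1}\|).
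$$

Its radial derivative is at least $1/\sqrt{65}$. By (8), the slope of $\Theta$ is at least $1/\sqrt{195}>1/14$.

A point of slope at most $1/14$ thus lies in $\ker A$ and has no such index. In particular, $\|y_T-u_T\|\le1/8$. ∎

### A.3. Realizing the Chain with $K$ Averaged Levels

We use $m$ consecutive stages of $k_0$ levels each, with a rotation angle $\vartheta$ per level.

- If $K\delta\le4$, take $m=1$, $k_0=K$ and $\vartheta=\delta/4$.
- If $K\delta>4$, take $k_0=\lceil4/\delta\rceil$, $m=\lfloor K/k_0\rfloor$ and $\vartheta=\pi/(2k_0)$.

Put $\lambda=\sin(k_0\vartheta)$, which equals $1$ in the second case. In both cases, $\vartheta\le\delta/2$ and $K\delta/10\le m\lambda\le K\delta$. Choose

$$
T=\left\lfloor\frac{R_0}{(168C_0)^2}\right\rfloor,\qquad b=\left\lfloor\frac{\lambda}{336\epsilon}\right\rfloor,\qquad s=\frac{1008\,C_0\epsilon}{\bar L},\qquad p=\left\lfloor\frac d{5\ell}\right\rfloor.
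$$

For sufficiently small $c$ in Theorem 3.4, we have $T\ge2$, $b\ge1$ and $p\ge3$. Also $R_*/C\le\ell\le R_*$.

**Lemma A.3.** *There is an instance of Assumptions 3.1–3.2, with convex $f$ independent of the rotations, whose objective is*

$$
\Phi(z)=14\epsilon s\big(\Theta(z/s)-\Theta(0)\big),
$$

*apart from unused input coordinates. Every oracle answer is determined by the querying team's rotations and by $(\phi,\nabla\phi)$ at one point computed from the query. Every $\epsilon$-solution satisfies $\|y_T/s-u_T\|\le1/4$.*

*Proof.* Let $\varphi(z)=14\epsilon s(\phi(z/s)-\phi(0))$. The constant $\phi(0)$ does not depend on the rotations. By Lemma A.2 and $\bar L\Delta\le1$, the function $12\varphi$ is $1$-Lipschitz and $(\bar L/6)$-smooth. Also $14\epsilon sT\le\Delta$.

Use the state $(a,z,\rho^0,\dots,\rho^m)$, where $a$ is a scalar. Each register $\rho^i$ has blocks $\rho^i_{t,j}\in\mathbb R^p$ for $1\le t\le T$ and $1\le j\le b$. The state has dimension at most $5\ell p\le d$. Let $\iota$ embed the input by setting $\rho^0_{t,j}=\zeta_{t,j-1}$ and setting $a$ and the other registers to zero. Then $\|\iota\|\le\sqrt2$.

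*Unnormalized levels.* The map $G^{(k)}$ leaves $z$ unchanged and adds $12\varphi(z)/K$ to $a$. If level $k$ belongs to stage $i$, it also multiplies each pair $(\rho^{i-1}_{t,j},\rho^i_{t,j})$ by

$$
\mathcal R=\begin{pmatrix}\cos\vartheta\,I&-\sin\vartheta\,Q_{t,j,i}^\top\\ \sin\vartheta\,Q_{t,j,i}&\cos\vartheta\,I\end{pmatrix}.
$$

This matrix is orthogonal, satisfies $\|\mathcal R-I\|\le\vartheta$, and has powers obtained by multiplying the angle. Starting from $\iota z$, the final state therefore has

$$
a=12\varphi(z),\qquad \rho^m_{t,j}=\lambda U_{t,j}\zeta_{t,j-1}.
$$

*Local levels.* Every worker performs the update of $a$. If the team owning $Q_{t,j,i}$ has $N'$ members, they replace $\mathcal R$ by $I+(N/N')(\mathcal R-I)$. The other team replaces it by $I$. The resulting maps $G_n^{(k)}$ average to $G^{(k)}$. Their Jacobians differ from the average by at most $2\vartheta\le\delta$.

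*Normalization.* The Jacobian of $G^{(k)}$ has norm at most $1+1/K$ and is $(L/6)$-Lipschitz. Put $\gamma_k=\frac12(1+1/K)^{-k}\in[1/6,1/2]$, and define

$$
F_n^{(1)}(z)=\gamma_1G_n^{(1)}(\iota z),\qquad F_n^{(k)}(h)=\gamma_kG_n^{(k)}(h/\gamma_{k-1})\quad(k\ge2).
$$

The averaged levels are nonexpansive and $L$-smooth. The heterogeneity is at most $\delta$, and all local levels vanish at zero.

Finally, let $f(h)=\tilde f(h/\gamma_K)$, where

$$
\tilde f(a,z,\rho)=\frac a{12}+14\epsilon b\,\Big\|\big(\zeta_{t,j}-\rho^m_{t,j}/\lambda\big)_{t,\,j\ge1}\Big\|.
$$

This function is convex, with Lipschitz constant at most $1/12+28\epsilon b/\lambda\le1/6$. Thus $f$ is $1$-Lipschitz, and the composition is the stated objective. Its initial gap is at most $14\epsilon sT\le\Delta$.

The last claim follows from Lemma A.2 and $\epsilon/\bar L\le s/8$. ∎

### A.4. Completing the Proof

Suppose that a protocol uses $R\le\ell-2$ rounds, $S$ bits and $q$ oracle calls. Run it on the random instance of Lemma A.3. Regard its final computation as round $R+1$ and its output as one additional query, which is not posted.

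Let $\phi^{[i]}$ be obtained from $\phi$ by replacing $g_t$ with zero whenever $tbm>i$. It depends only on $v_0,\dots,v_i$. It agrees with $\phi$ near any point that satisfies $\|y_t-u_t\|>1/2$ for all such $t$.

We simulate the protocol in the game of Section A.1. On turn $0$, Bob computes his team's messages for round $1$. On turn $i\ge1$, the speaker computes its team's messages for rounds $i$ and $i+1$, if those rounds exist. All messages needed for this computation have already been posted. During turn $i$, oracle calls are answered with $\phi^{[i]}$ in place of $\phi$. The simulation ends by turn $R+1<\ell$, and all later strings are empty.

Call a query on turn $i$ a *hit* if its argument for $\phi$ satisfies $\|y_t-u_t\|\le1/2$ for some $t$ with $tbm>i$. A hit implies $\langle y_t/\|y_t\|,u_t\rangle\ge1/2$. Apply Lemma A.1 with $j=tbm$, use Markov's inequality, and sum over $t$. Since $T\le\ell\le R_*$ and $p\ge d/(10\ell)$,

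$$
\Pr(\text{some hit})\le CT\left(\frac{\ell\sqrt S}p+\sqrt{\frac{\log(q+2)}p}\right)\le C\left(\frac{R_*^3\sqrt S}d+\sqrt{\frac{R_*^3\log(q+2)}d}\right).
$$

For sufficiently small $c$, the budgets in Theorem 3.4 make this probability at most $1/2$.

If there is no hit, induction over the oracle calls shows that the simulation equals the true execution. Its output then satisfies $\|y_T/s-u_T\|>1/2$, so it is not an $\epsilon$-solution by Lemma A.3. The average success probability is at most $1/2$, a contradiction.

Hence $R\ge\ell-1\ge\ell/2\ge cR_*$. ∎

## B. Proof of Theorem 3.5

We reduce from set disjointness. On a universe of size $u$, every public-coin protocol with a fixed error probability below $1/2$ needs $\Omega(u)$ bits (Razborov, 1992).

*Encoding the sets.* Let $p=\lfloor d/3\rfloor$ and $b=\lfloor p/50\rfloor$. Alice holds sets $\alpha_1,\dots,\alpha_p\subseteq[b]$, and Bob holds $\beta_1,\dots,\beta_p\subseteq[b]$. They must decide whether $\alpha_i\cap\beta_i\ne\emptyset$ for some $i$. This is disjointness on a universe of size $pb=\Omega(d^2)$.

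Using public coins, draw independent vectors $g_{i,\alpha}\sim\mathcal N(0,I_p/p)$ for all $i\in[p]$ and $\alpha\subseteq[b]$. Let $A$ have columns $g_{i,\alpha_i}$, and let $B$ have columns $g_{i,\beta_i}$. Consider the event

$$
\|g_{i,\alpha}\|\le2,\qquad \|g_{i,\alpha}-g_{i,\alpha'}\|\ge1\quad\text{for all }i\text{ and }\alpha\ne\alpha',\qquad \|A\|,\|B\|\le3. \tag{10}
$$

For each fixed pair of inputs, standard Gaussian tail bounds show that (10) fails with probability at most

$$
p2^be^{-p/2}+p4^be^{-p/16}+2e^{-p/2}.
$$

This is below $0.01$ for large $p$. Assume from now on that (10) holds.

*The outer function.* For $x,y,y'\in\mathbb R^p$, write $x_{-i}=x-x_ie_i$. For every triple $(i,\alpha,\beta)$ with $\alpha\cap\beta\ne\emptyset$, define

$$
\pi_{i,\alpha,\beta}(x,y,y')=-x_i+7\|x_{-i}\|+2\|y-x_ig_{i,\alpha}\|+2\|y'-x_ig_{i,\beta}\|.
$$

Let $f_0$ be the minimum of these functions and $\|x\|$. It is positively homogeneous and $20$-Lipschitz, and it satisfies $f_0\ge-\|x\|$. It depends only on the public coins.

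Call a triple *true* if $\alpha=\alpha_i$ and $\beta=\beta_i$. If $\alpha\ne\alpha_i$, then (10) gives

$$
\|Ax-x_ig_{i,\alpha}\|\ge|x_i|-3\|x_{-i}\|.
$$

The same bound holds for $B$ if $\beta\ne\beta_i$. Every false triple consequently satisfies

$$
\pi_{i,\alpha,\beta}(x,Ax,Bx)\ge|x_i|+\|x_{-i}\|\ge\|x\|.
$$

For a true triple, $\pi_{i,\alpha,\beta}(x,Ax,Bx)$ decreases at rate exactly $1$ along $e_i$, from every $x$.

*The levels.* Put $\theta=\min\{\delta,1/K\}/9$ and $\gamma=(1+1/K)^{-1}$. Each averaged level is

$$
(x,y,y')\mapsto\gamma\,(x,\ y+\theta Ax,\ y'+\theta Bx),
$$

except that the first level first sets $y=y'=0$. Each team omits the other team's matrix and multiplies its own by $N$ divided by the team size. The averaged levels are nonexpansive, and the heterogeneity is at most $9\theta\le\delta$. Their composition is $\gamma^K(x,K\theta Ax,K\theta Bx)$.

Define

$$
f(x,y,y')=\max\Big\{-\Delta,\ 2\epsilon\gamma^{-K}f_0\Big(x,\frac y{K\theta},\frac{y'}{K\theta}\Big)\Big\}.
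$$

Its Lipschitz constant is at most $40e\,\epsilon/(K\theta)\le1$ for sufficiently small $c$. The instance satisfies Assumptions 3.1–3.2, and

$$
\Phi(x)=\max\{-\Delta,\ 2\epsilon f_0(x,Ax,Bx)\}.
$$

*Reading off the answer.* If the sets are disjoint, then $\Phi(x)=2\epsilon\|x\|$. Every $\epsilon$-solution has $\|x\|\le\epsilon/\bar L$.

Suppose that they intersect. At every point, the minimum defining $f_0$ is attained by a true triple or by $\|x\|$ with $x\ne0$. The slope of $\Phi$ is therefore at least $2\epsilon$ wherever $\Phi>-\Delta$. A point with $\Phi=-\Delta$ has $\|x\|\ge\Delta/(2\epsilon)$. Every $\epsilon$-solution thus satisfies

$$
\|x\|\ge\frac{\Delta}{2\epsilon}-\frac\epsilon{\bar L}>\frac\epsilon{\bar L}.
$$

The players simulate the optimization protocol up to its bit budget and send one further bit. This decides disjointness with error at most $1/3+0.01$. The protocol must therefore post $\Omega(d^2)$ bits. ∎

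## C. Proof of Theorem 4.1

For $w=(h_0,\dots,h_K)$, put $r_k=h_k-F^{(k)}(h_{k-1})$ and $\rho=\sum_k\|r_k\|$. By nonexpansiveness, every $h_k$ is within $\rho$ of the exact activation generated by $h_0$. Hence

$$
\Phi(h_0)+\rho\le\Psi(w)\le\Phi(h_0)+3\rho. \tag{11}
$$

The function $\Psi$ is $5\sqrt K$-Lipschitz.

**Lemma C.1.** *In all three variants, every minimizer of $P$ lies in $\mathcal B$, and*

$$
\Psi(w+s)-\eta\le P(s)\le\Psi(w+s)+\eta+4L\|s\|^2\qquad\text{for all }s.
$$

*Proof.* In every variant, $\|\hat J-J\|\le\tau$. Taylor's theorem at each level gives

$$
\big|\Psi(w+s)-g(w+s,\hat c+\hat Js)\big|\le\frac\eta2+2\sqrt K\tau\|s\|+L\|s\|^2\le\eta+2L\|s\|^2,
$$

where we used $K\tau^2/L=\eta/2$. This proves the two inequalities.

The first term of (4) is $7\sqrt K$-Lipschitz, because $\|\hat J\|\le2$. A minimizer therefore exists and satisfies $2L\|s\|^2\le7\sqrt K\|s\|$. ∎

**Lemma C.2.** *Suppose that*

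$$
\Psi(w+s)\ge\Psi(w)-14\eta-4L\|s\|^2\qquad\text{for all }s. \tag{12}
$$

*Then $x=h_0$ is an $\epsilon$-solution.*

*Proof.* We first show that $\rho<15\eta$. Otherwise choose $t\in(0,1]$ with $t\rho=15\eta$. Let $w'$ have the same block $h_0$ and residuals $(1-t)r_k$. Each activation moves by at most $t\rho$, so

$$
\Psi(w')\le\Psi(w)-t\rho,\qquad \|w'-w\|^2\le K(t\rho)^2.
$$

Inequality (12) would then give $1\le900\bar L\eta$. This contradicts $\bar L\eta\le1/8192$.

Now let $w'$ consist of the exact activations generated by an arbitrary $x'$. Each block of $w'-w$ has norm at most $\rho+\|x'-x\|$. Thus $\|w'-w\|^2\le4K(\rho^2+\|x'-x\|^2)$. By (11), (12) and $16\bar L\rho\le1$,

$$
\Phi(x')\ge\Phi(x)-14\eta-16\bar L\|x'-x\|^2.
$$

It follows that $\Phi(\cdot)+32\bar L\|\cdot-x\|^2$ has a minimizer $\hat x$, and that $16\bar L\|\hat x-x\|^2\le14\eta$. Therefore $\|\hat x-x\|\le\epsilon/\bar L$. Minimality also gives

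$$
|\nabla\Phi|(\hat x)\le64\bar L\|\hat x-x\|\le\sqrt{3584\,\bar L\eta}\le\epsilon.\qquad∎
$$

**Lemma C.3.** *Let $f$ be convex. Algorithm 2 returns an admissible step if each product with $E$ or $E^\top$ is obtained with error at most*

$$
\nu=\frac{\eta}{(16M+8)\,(4\sqrt K/L+2\sqrt K)}.
$$

*Proof.* Assume first that the products are exact. The function $U_t$ is $\mu_t$-strongly convex with $\mu_t=4L(1+A_t)$, and $V_t$ is $\beta$-strongly concave. Fix $t$ and put

$$
p=s_t-\tilde s_{t-1},\quad p'=\tilde s_t-s_t,\quad r=y_t-\tilde y_{t-1},\quad r'=\tilde y_t-y_t.
$$

Quadratic growth at the minimizers $\tilde s_{t-1}$ and $s_t$ gives

$$
U_{t-1}(s_t)\ge U_{t-1}(\tilde s_{t-1})+\tfrac{\mu_{t-1}}2\|p\|^2,
$$

$$
U_{t-1}(\tilde s_t)+t\mathcal L^t(\tilde s_t,y_t)\ge U_{t-1}(s_t)+t\mathcal L^t(s_t,y_t)+\tfrac{\mu_{t-1}}2\|p'\|^2.
$$

Substituting the definition of $\mathcal L^t$ yields

$$
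U_t(\tilde s_t)\ge U_{t-1}(\tilde s_{t-1})+t\mathcal L(s_t,y_t)+t\langle r,Ep'\rangle+\tfrac{\mu_{t-1}}2\big(\|p\|^2+\|p'\|^2\big).
$$

The two corresponding inequalities in $y$ yield

$$
V_t(\tilde y_t)\le V_{t-1}(\tilde y_{t-1})+t\mathcal L(s_t,y_t)+t\langle r',Ep\rangle-\tfrac\beta2\big(\|r\|^2+\|r'\|^2\big).
$$

We have $\|E\|\le\delta$ and $\beta\mu_{t-1}=4\delta^2(1+A_{t-1})\ge t^2\delta^2$. By Young's inequality, the quadratic terms absorb both cross terms. Hence $V_t(\tilde y_t)-U_t(\tilde s_t)$ is nonincreasing, and it starts at zero.

Let $s^*\in\mathcal B$ minimize $P$. For every $y\in Y$, convexity in $s$ and $\|y\|^2\le4K$ give

$$
A_M\mathcal L(\bar s,y)-2K\beta\le V_M(y)\le U_M(s^*)\le2L\|s^*\|^2+A_MP^*.
$$

Strong convexity of $P$ gives $2L\|s^*\|^2\le P(0)-P^*$. Maximizing over $y$, we obtain

$$
P(\bar s)-P^*\le\frac{P(0)-P^*+2K\delta^2/L}{A_M}\le\tfrac12\big(P(0)-P^*\big)+\frac\eta2. \tag{13}
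$$

The last step uses $A_M\ge\max\{2,\,32768\kappa^2\}$.

Now allow errors of size $\nu$, and put $\xi=\nu(4\sqrt K/L+2\sqrt K)$. Define $U_t,V_t,\mathcal L^t$ exactly from the iterates actually computed. Up to an additive constant, each objective used by the leader differs from its exact counterpart by a linear function. This function is bounded in absolute value by $A_M\xi$ on the feasible set.

Linear perturbations preserve the moduli of strong convexity and concavity. Each optimality inequality above therefore holds with additive error at most $2A_M\xi$. We used four such inequalities per iteration and two at the end. The bound in (13) increases by at most $(8M+4)\xi=\eta/2$, which proves (5). ∎

*Proof of Theorem 4.1.* Every step is admissible, by Lemma C.1 in the first two variants and by Lemma C.3 in the third.

*Number of iterations.* Initialization gives $\rho\le\eta/4$. By (11), the initial gap of $\Psi$ is at most $\Delta+\eta$. The value $g(w,\hat c)$ is always within $\eta/2$ of $\Psi(w)$. Each continuing iteration therefore decreases $\Psi$ by at least $\eta$. There are at most $\Delta/\eta+2=O(R_0)$ iterations.

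*Correctness.* At termination, $\Psi(w^+)\ge\Psi(w)-3\eta$. Rounding $w+\bar s$ changes $\Psi$ by at most $\eta$. Lemma C.1 then gives

$$
P(\bar s)\ge\Psi(w)-5\eta,\qquad P(0)\le\Psi(w)+\eta.
$$

By (5),

$$
P^*\ge2P(\bar s)-P(0)-2\eta\ge\Psi(w)-13\eta.
$$

The upper inequality of Lemma C.1 now implies (12). Lemma C.2 shows that the output is an $\epsilon$-solution.

*Rounds and oracle calls.* Initialization takes $K$ rounds. Each iteration takes $O(1)$ rounds in the first two variants and $O(M)=O(1+\kappa)$ rounds in the third. The Jacobians are fixed during an iteration, so one oracle call per level and worker suffices.

*Message lengths.* There are $O(R_0)$ steps, each in $\mathcal B$ before rounding, and $\|F_n^{(k)}(h)\|\le B_0+2\|h\|$. Every transmitted vector or matrix thus has norm at most $e^{O(\Lambda)}$. Every required accuracy is at least $e^{-O(\Lambda)}$. In particular, rounding both the argument and the replies to within $\nu/4$ gives a product with error at most $\nu$.

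A ball of radius $a$ in a $D$-dimensional normed space has an $a'$-net of size at most $(1+2a/a')^D$. Messages consisting of $O(K)$ vectors therefore need $O(Kd\Lambda)$ bits, and messages consisting of $K$ matrices need $O(Kd^2\Lambda)$ bits. ∎
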